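\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\reach}{\rightsquigarrow}
\newcommand{\PA}{\mathbf{PA}}
\newcommand{\De}{\mathbf{De}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Proxy Variables in Subsampled Time Series:\\ A Proof by Substitution and a Limit to Identifiability}
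\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a time series is recorded more slowly than it evolves, direct causes are hard to tell from mediated ones. The main theorem of Liu, Sun, Hu and Wang (2023) characterizes direct causes by a \emph{d}-separation that involves hidden variables, and supplies observed proxies for those variables. Its proof runs through a classification of inducing paths and several further case analyses. In this paper, we obtain both statements at once by substituting the structural equations into themselves. The proof takes less than a page, and it shows that two of the three conditions in the criterion are redundant. The theorem also concludes that the summary graph is identifiable, by quoting a result on proxy tests. That conclusion follows from our proof whenever the test is correct, but it is false under the stated assumptions alone. For every subsampling factor $k\ge2$, we construct two models that satisfy all the assumptions, have the same observed distribution, and have different summary graphs.
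\end{abstract}

\section{Introduction}

Many dynamical systems can be measured only once in every $k$ steps. The steps in between are hidden, and they both mediate and confound the relations among the measurements. An influence that looks direct in the data may therefore have passed through another variable. The structural equations, however, still show the difference.

\begin{example}
\label{ex.chain}
Let $A\to M\to B$, let each series also depend on its own past, and let $k=2$. Inserting the equation of $B$ into itself gives
\[
B(t+2)=f_B\Bigl(M(t+1),\ f_B\bigl(M(t),B(t),N_B(t+1)\bigr),\ N_B(t+2)\Bigr).
\]
Once $M(t+1)$, $M(t)$ and $B(t)$ are given, only fresh noise remains, so $B(t+2)$ is conditionally independent of $A(t)$. An edge $A\to B$ would put $A(t)$ into the inner bracket.
\end{example}

Earlier work on subsampling falls into two groups. Linear models with non-Gaussian noise can be identified under suitable conditions \cite{gong,tank}. Without a parametric form, independence constraints leave an equivalence class of graphs \cite{danks,hyttinen}. Liu, Sun, Hu and Wang \cite{source} proposed to go further with proxy variables \cite{kuroki,miao}. Their Theorem~3.5 has two items. The first characterizes each edge of the summary graph by the failure of a \emph{d}-separation with a partly hidden separating set. The second provides an observed proxy for the hidden part. They prove these items using a lemma on colliders, a classification of inducing paths, a search for hidden confounders, and a separate case analysis of paths for each item. They then deduce identifiability from a proxy test quoted from \cite{test}. We know of no other proof.

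In this paper, we show that the calculation in Example~\ref{ex.chain} proves both items in general. We keep the separating set of \cite{source}, its use of acyclicity, and the three explicit paths that give the easy direction. One substitution replaces the rest. It is the device behind the usual proof that structural equation models are Markovian \cite{pearl}.

We do not prove the unconditional claim that the summary graph is identifiable, because that claim is false. The quoted test is known to miss some edges: the published version of \cite{test} obtains power from an additional hypothesis, its Assumption~4.16, and \cite{wu} studies failures in linear Gaussian models. Those results concern a particular test. We show that, under the assumptions of \cite{source}, no procedure always recovers the graph.

The paper thus contains three results:
\begin{enumerate}
\item a short, self-contained proof of the edge criterion and of the validity of the proxy, which gives identifiability whenever the proxy test is correct (Section~\ref{sec.identify});
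\item a direct derivation, under a completeness condition, of the constraint that the test checks (Section~\ref{sec.alg});
\item a counterexample to identifiability without further assumptions (Section~\ref{sec.counter}).
\end{enumerate}
Section~\ref{sec.prelim} fixes the setting and Section~\ref{sec.conclusion} concludes. The whole proof of the first result is Appendix~\ref{app.identify}, which uses nothing from the later appendices.

\section{Preliminary}
\label{sec.prelim}

We work in the setting of \cite{source}.

\medskip\noindent\textbf{Time series model.} The real-valued series $\bX=(X_1,\dots,X_d)$ are defined at times $1,\dots,T$ and obey
\begin{equation}
X_i(s)=f_i\bigl(\PA_i(s-1),N_i(s)\bigr),\qquad s=2,\dots,T.
\label{eq.model}
\end{equation}
The noises are independent of one another and of $\bX(1)$.\footnote{This costs no generality. Under the Markov property assumed below, conditional quantile functions represent the joint law in this form with independent uniform noises. The functions may then depend on $s$, which does not affect the proofs in Appendices~\ref{app.identify} and~\ref{app.alg}.} We will use the following elementary fact about random vectors:
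\begin{equation}
\text{if } Y=g(Z,\varepsilon) \text{ and } \varepsilon\ind(W,Z), \text{ then } W\ind Y\mid Z.
\label{eq.fresh}
\end{equation}
Indeed, given $W=w$ and $Z=z$, the law of $Y$ is that of $g(z,\varepsilon)$, which does not involve $w$.

\medskip\noindent\textbf{Subsampling.} Let $k\ge2$ and $T\ge k+1$. The variables at times $1,k+1,2k+1,\dots$ are observed and all others are hidden. Throughout, $t$ and $t+k$ are observed times. An object is \emph{identifiable} on a class of models if the law of the observed variables determines it within that class.

\medskip\noindent\textbf{Graph terminologies.} The \emph{full time DAG} $G$ has the edge $X_j(s-1)\to X_i(s)$ whenever $X_j\in\PA_i$, and $\ind_G$ denotes \emph{d}-separation in $G$. The \emph{summary graph} has the edge $X_j\to X_i$ whenever $X_j\in\PA_i$ and $j\neq i$. Arrows without time indices refer to the summary graph, and $\De(V)$ consists of $V$ and its descendants in that graph.

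A path in $G$ is \emph{inducing} if its interior non-colliders are hidden and each of its colliders is an ancestor of an endpoint. The \emph{maximal ancestral graph} (MAG) joins two observed vertices when an inducing path connects them. The edge points from ancestor to descendant, and it is bidirected if neither vertex is an ancestor of the other.

\begin{assumption}[Structure]
\label{asm.structure}
(a) \emph{Markov property and faithfulness:} conditional independence coincides with \emph{d}-separation in $G$. (b) \emph{Self causation:} $X_i\in\PA_i$ for every $i$. (c) \emph{Acyclicity:} the summary graph has no directed cycle.
\end{assumption}

\begin{remark}
Acyclicity is part of the theorem in \cite{source}, whose appendix states it for the ``summary DAG'' and uses acyclicity in the proof. Remark~\ref{rem.cycle} shows that it cannot be dropped.
\end{remark}

\noindent\textbf{Proximal causal discovery.} Let $A\neq B$ be two series, and let $\bM$ and $\bS$ be sets of series with $A\notin\bS$. The hypothesis
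\begin{equation}
A(t)\ind_G B(t+k)\mid \bM(t+1),\bS(t)
\label{eq.null}
\end{equation}
involves the hidden vector $\bM(t+1)$. We call the observed vector $\bM(t+k)$ a \emph{valid proxy} for it if
\begin{equation}
A(t)\ind_G \bM(t+k)\mid \bM(t+1),\bS(t).
\label{eq.proxy}
\end{equation}
Proxy tests \cite{miao,test,wu} then ask whether the conditional law of $B(t+k)$ is a linear function of that of the proxy. Precisely, we say that the \emph{linear relation} holds if, for every bounded measurable $\varphi$, there are square-integrable $h_n$ such that
\begin{equation}
\E\bigl[h_n(\bM(t+k),\bS(t))\mid A(t),\bS(t)\bigr]\longrightarrow
\E\bigl[\varphi(B(t+k))\mid A(t),\bS(t)\bigr]\quad\text{in } L^2.
\label{eq.linear}
\end{equation}
For finitely many states, this is the solvability of a linear system. It is always a property of the observed law.

\begin{definition}[Correct test]
\label{def.correct}
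The proxy test is \emph{correct} for $(A,B,\bM,\bS)$ if validity of the proxy implies that the linear relation is equivalent to \eqref{eq.null}.
\end{definition}

In \cite{source}, correctness of the test is quoted as Theorem~2.9, under the following assumption. The assumption has no other role there.

\begin{assumption}[Regularity]
\label{asm.regular}
For each edge $U(s-1)\to V(s)$ of $G$: (a) the map $u\mapsto\mathbb{P}(V(s)\in\cdot\mid U(s-1)=u)$ is Lipschitz in total variation; (b) $\E[g(V(s))\mid U(s-1)]=0$ almost surely implies $g(V(s))=0$ almost surely.
\end{assumption}

\section{Structural identifiability}
\label{sec.identify}

We proceed in three steps. Proposition~\ref{prop.lagged} reads ancestry off the data, Proposition~\ref{prop.subst} performs the substitution, and Theorem~\ref{thm.main} collects the consequences.

Write $U\reach V$ if $U(t)$ is an ancestor of $V(t+k)$ in $G$. Self causation gives $U\reach U$ and
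\begin{equation}
U\to V\quad\Longrightarrow\quad U\reach V\quad\Longrightarrow\quad V\in\De(U).
\label{eq.sandwich}
\end{equation}
Hence the descendant relation is the transitive closure of $\reach$. The relation $\reach$ itself is found by a known independence test \cite[Section~4.2]{hyttinen}.

\begin{proposition}[Lagged edges]
\label{prop.lagged}
Under Assumption~\ref{asm.structure}, the following are equivalent: (i) $U\reach V$; (ii) the MAG contains $U(t)\to V(t+k)$; (iii) $U(t)$ and $V(t+k)$ are dependent given $\bX(t)\setminus\{U(t)\}$.
\end{proposition}

Now fix $A\neq B$. By the equivalence of (i) and (ii), the separating set of \cite{source} is $\bZ:=\bM(t+1)\cup\bS(t)$, where
\begin{equation}
\begin{aligned}
\bM&:=\{A\}\cup\{V: A\reach V,\ V\notin\De(B)\},\\
\bS&:=\{U\neq A: U\reach Y \text{ for some } Y\in\bM\cup\{B\}\}.
\end{aligned}
\label{eq.sets}
\end{equation}

The idea is to treat the outcome and the proxy together. We expand both back to time $t+1$, keep the variables that belong to $\bM$, and expand the others one step further. That last step produces only noise and members of $\bS(t)$, except when the outcome $B$ is a child of $A$.

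\begin{proposition}[Substitution]
\label{prop.subst}
Let $\bY:=\bM$ if $A\to B$, and let $\bY:=\bM\cup\{B\}$ otherwise. Under Assumption~\ref{asm.structure}, we have $A(t)\ind\bY(t+k)\mid\bZ$.
\end{proposition}

Both items of \cite[Theorem~3.5]{source} follow from this one independence.

\begin{theorem}[Edge criterion and proxy]
\label{thm.main}
Under model \eqref{eq.model} and Assumption~\ref{asm.structure}, the following hold for all $A\ne B$.
\begin{enumerate}
\item The summary graph contains $A\to B$ if and only if the MAG contains $A(t)\to B(t+k)$ and $A(t+k)\leftrightarrow B(t+k)$, and $\bZ$ does not d-separate $A(t)$ from $B(t+k)$ in $G$. The equivalence remains true when the two conditions on the MAG are deleted.
\item The sets $\bM$ and $\bS$ are identifiable, and $\bM(t+k)$ is a valid proxy for $\bM(t+1)$.
\end{enumerate}
Consequently, the summary graph is identifiable on the class of these models in which the proxy test is correct for every pair $A\neq B$, with the sets \eqref{eq.sets}.
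\end{theorem}

If the test result quoted in \cite{source} is granted, as it is there, Theorem~\ref{thm.main} gives their theorem in full. Section~\ref{sec.counter} explains why we keep it as an explicit hypothesis in the last sentence.

\begin{remark}
\label{rem.cycle}
Item 1 fails for cyclic summary graphs. Take $k=3$ and the edges $A\to V$, $V\to B$, $B\to V$, so that $\bM=\{A\}$. The path $A(t)\to V(t+1)\to B(t+2)\to B(t+3)$ is inducing and is open given $\bZ$. The hidden common ancestor $A(t+1)$ gives $A(t+3)\leftrightarrow B(t+3)$. All three conditions hold, although $A\not\to B$.
\end{remark}

\section{Discovery algorithm}
\label{sec.alg}

Since the conditions on the MAG are redundant, the procedure of \cite{source} reduces, at the population level, to three steps.
\begin{enumerate}
\item Find $\reach$ by the test in Proposition~\ref{prop.lagged}(iii), and take its transitive closure.
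\item For each pair $A\neq B$ with $A\reach B$, form the sets \eqref{eq.sets}.
\item Report $A\to B$ for such a pair if the linear relation fails.
\end{enumerate}
When the proxy test is correct, the output is the summary graph. One half of correctness, namely that no false edge is reported, follows from a completeness condition by the argument used in \cite{miao,wu}. The condition differs from Assumption~\ref{asm.regular}(b), as it concerns the whole hidden vector given its proxy.

\begin{proposition}[No false edges]
\label{prop.sound}
Suppose that Assumption~\ref{asm.structure} holds, and that $\E[g(\bZ)\mid\bM(t+k),\bS(t)]=0$ implies $g(\bZ)=0$ almost surely for every square-integrable $g$. If $A\not\to B$, then the linear relation holds.
\end{proposition}

\begin{remark}
\label{rem.power}
The other half is a real restriction. Suppose that $A$ is its own only parent, has the same finite support at all times, and has a fixed transition matrix $P$. Assumption~\ref{asm.regular}(b) makes $P$ invertible. Since the law of $A(t+k)$ given $A(t)$ and $\bS(t)$ is described by $P^k$, every bounded function of $(A(t),\bS(t))$ equals $\E[h(A(t+k),\bS(t))\mid A(t),\bS(t)]$ for some bounded $h$. As $A\in\bM$, the linear relation holds for every $B$, even when $A\to B$.
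\end{remark}

\section{Counterexample}
\label{sec.counter}

Remark~\ref{rem.power} leaves open whether a better test could recover the graph under Assumptions~\ref{asm.structure} and~\ref{asm.regular}, which together are the hypotheses of \cite[Theorem~3.5]{source}. The answer is no. Let $\Gamma_1$ be the graph on $X_1,\dots,X_4$ with $X_j\to X_i$ for all $j<i$. Let $\Gamma_0$ be $\Gamma_1$ without the edge $X_2\to X_4$.

\begin{theorem}[Non-identifiability]
\label{thm.counter}
For all $k\ge2$ and $T\ge k+1$, there are two models of the form \eqref{eq.model}, with summary graphs $\Gamma_0$ and $\Gamma_1$, that satisfy Assumptions~\ref{asm.structure} and~\ref{asm.regular} and have the same observed law. In both, the functions $f_i$ do not depend on time and all noises are standard normal.
\end{theorem}

The construction has two parts. In a linear Gaussian model with time-varying coefficients, variance can be moved between an observed step and the hidden step before it. This gives enough freedom to erase a weak edge $X_2\to X_4$ without changing the observed law. We then make the equations time invariant by the familiar device of storing the time in the state, which a nonparametric $f_i$ permits.

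\section{Conclusion}
\label{sec.conclusion}

The edge criterion of \cite{source} and the validity of its proxy are two parts of one conditional independence, and that independence can be read from the structural equations. Passing from there to identifiability needs an assumption beyond those stated in \cite{source}.

\medskip\noindent\textbf{Limitation and future work.} Our identifiability statement is conditional on correctness of the proxy test, which Remark~\ref{rem.power} shows to be restrictive. The models of Theorem~\ref{thm.counter} have discontinuous structural functions, and their supports at different times are disjoint. The assumptions allow both features. We do not know whether requiring smooth, strictly positive transition densities would restore identifiability by some other method.

\newpage
\appendix

\section{Structural identifiability}
\label{app.identify}

\subsection{Proof of Proposition~\ref{prop.lagged}: Lagged edges}

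\begin{proof}
Suppose that $U\reach V$. The interior of a directed path from $U(t)$ to $V(t+k)$ consists of hidden non-colliders. The path is therefore inducing, which gives (ii), and open given $\bX(t)\setminus\{U(t)\}$, which gives (iii) by faithfulness.

Otherwise, (ii) fails by the orientation rule of the MAG. Moreover, iterating \eqref{eq.model} writes $V(t+k)$ as a function of $\bX(t)\setminus\{U(t)\}$ and the noises after time $t$, so (iii) fails by \eqref{eq.fresh}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.subst}: Substitution}

\begin{proof}
Let $\bR$ be the set of series $V\notin\bM$ such that $V(t+1)$ is an ancestor of $Y(t+k)$ for some $Y\in\bY$. We claim that all parents of such a $V$ lie in $\bS$.

Each parent $U$ satisfies $U\reach Y$, so we only have to exclude $U=A$. Suppose that $A$ is a parent of $V$. Then $A\reach V$, and $V\notin\bM$ forces $V\ne A$ and $V\in\De(B)$. Thus
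\[
A\to V,\qquad Y\in\De(V)\subseteq\De(B).
\]
Acyclicity gives $Y\neq A$, and no other member of $\bM$ lies in $\De(B)$. Hence $Y=B$, and acyclicity gives $V=B$. We now have both $A\to B$ and $B\in\bY$, contrary to the definition of $\bY$. This proves the claim.

By \eqref{eq.model}, $\bY(t+k)$ is a function of $\bM(t+1)$, $\bR(t+1)$ and the noises after time $t+1$. By the claim, $\bR(t+1)$ is a function of $\bS(t)$ and of its own noises $N_{\bR}(t+1)$. Substituting,
\[
\bY(t+k)=g(\bZ,\varepsilon),\qquad \varepsilon:=\bigl(N_{\bR}(t+1),N(t+2),\dots,N(t+k)\bigr).
\]
The pair $(A(t),\bZ)$ is a function of $\bX(t)$ and $N_{\bM}(t+1)$. Since $\bR\cap\bM=\emptyset$, this pair is independent of $\varepsilon$, and \eqref{eq.fresh} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.main}: Edge criterion and proxy}

\begin{proof}
Proposition~\ref{prop.subst} and faithfulness give \eqref{eq.proxy} in all cases, and they give \eqref{eq.null} when $A\not\to B$. When $A\to B$, the path
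\[
A(t)\to B(t+1)\to\cdots\to B(t+k)
\]
is open given $\bZ$ because $B\notin\bM$, and the inducing paths
\[
A(t)\to\cdots\to A(t+k-1)\to B(t+k),\qquad A(t+k)\leftarrow A(t+k-1)\to B(t+k)
\]
give the two edges of the MAG. This proves both forms of item~1. Proposition~\ref{prop.lagged} and \eqref{eq.sandwich} identify $\reach$ and $\De$, hence $\bM$ and $\bS$, which completes item~2.

Finally, if the proxy test is correct, the two items say that $A\to B$ exactly when the linear relation fails. The observed law decides whether it does.
\end{proof}

\section{Discovery algorithm}
\label{app.alg}

\subsection{Proof of Proposition~\ref{prop.sound}: No false edges}

\begin{proof}
Put $\bW:=(\bM(t+k),\bS(t))$. The operator $h\mapsto\E[h(\bW)\mid\bZ]$ from $L^2(\bW)$ to $L^2(\bZ)$ has the adjoint $g\mapsto\E[g(\bZ)\mid\bW]$. The adjoint is injective by hypothesis, so the operator has dense range. Choose $h_n$ with
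\[
\E[h_n(\bW)\mid\bZ]\longrightarrow\E[\varphi(B(t+k))\mid\bZ]\quad\text{in }L^2.
\]
By Proposition~\ref{prop.subst}, neither side changes when $A(t)$ is added to the conditioning. Taking conditional expectations given $(A(t),\bS(t))$, which is a contraction in $L^2$, yields \eqref{eq.linear}.
\end{proof}

\section{Counterexample}

\subsection{Proof of Theorem~\ref{thm.counter}: Non-identifiability}

We first isolate the calculation that erases an edge. Let $\mathcal{L}_1$ be the space of lower triangular $4\times4$ matrices, and let $\mathcal{L}_0$ be the subspace in which the $(4,2)$ entry vanishes.

\begin{lemma}
\label{lem.erase}
Let $F^*,H^*\in\mathcal{L}_0$ have all their nine free entries positive. For $C\in\mathcal{L}_1$ and symmetric $\Sigma$, with $(C,\Sigma)$ close enough to $(C^*,\Sigma^*):=(H^*F^*,\,H^*H^{*\top}+I)$, the equations
\[
HF=C,\qquad HH^\top+D=\Sigma
\]
have a solution with $F,H\in\mathcal{L}_0$ and $D$ positive diagonal. The solution can be chosen to tend to $(F^*,H^*,I)$ as $(C,\Sigma)\to(C^*,\Sigma^*)$.
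\end{lemma}

\begin{proof}
Put $D:=\operatorname{diag}(x,1,y,1)$, let $H$ be the lower triangular Cholesky factor of $\Sigma-D$, and put $F:=H^{-1}C$. These matrices solve the equations. They are smooth in $(C,\Sigma,x,y)$ near the base point $(C^*,\Sigma^*,1,1)$, where $H=H^*$ and $F=F^*$. It remains to choose $x,y$ so that $p:=H_{22}H_{42}$ and $q:=H_{44}F_{42}$ vanish, as they do at the base point.

The $(4,2)$ entries of the two equations, together with $H_{11}^2=\Sigma_{11}-x$ and $H_{i1}=\Sigma_{i1}/H_{11}$ for $i>1$, give
\[
p=\Sigma_{42}-\frac{\Sigma_{41}\Sigma_{21}}{\Sigma_{11}-x},\qquad
q=C_{42}-H_{42}F_{22}-\frac{(H_{43}H_{33})(H_{33}F_{32})}{H_{33}^2}.
\]
The first two columns of $H$ do not depend on $y$. Hence neither do
\[
F_{22}=C_{22}/H_{22},\qquad H_{43}H_{33}=\Sigma_{43}-H_{41}H_{31}-H_{42}H_{32},\qquad H_{33}F_{32}=C_{32}-H_{32}F_{22},
\]
while $H_{33}^2=\Sigma_{33}-y-H_{31}^2-H_{32}^2$. At the base point we therefore have
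\[
\frac{\partial p}{\partial x}=-\frac{H_{41}H_{21}}{H_{11}^2}<0,\qquad
\frac{\partial p}{\partial y}=0,\qquad
\frac{\partial q}{\partial y}=-\frac{H_{43}F_{32}}{H_{33}^2}<0.
\]
The Jacobian of $(p,q)$ in $(x,y)$ is invertible, and the implicit function theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.counter}]
\emph{Step 1: faithful Gaussian models.} For $e\in\{0,1\}$, let $\Theta_e$ be the parameter space of the models
\[
\xi(1)=D_1^{1/2}N(1),\qquad \xi(s)=F_s\,\xi(s-1)+D_s^{1/2}N(s)\quad(2\le s\le T),
\]
where $F_s\in\mathcal{L}_e$, each $D_s$ is positive diagonal, and the $N(s)$ are independent standard normal vectors. These are the centered linear Gaussian models on the full time DAG of $\Gamma_e$ with self causation, and they are Markovian for that DAG.

For linear Gaussian models on a finite DAG, the edge coefficients and noise variances that give an unfaithful law form a Lebesgue null set \cite[Theorem~3.2]{sgs}. So the faithful parameters are dense in $\Theta_e$. They are also open in $\Theta_e$, since faithfulness asks that finitely many partial correlations be nonzero.

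Choose a faithful $\theta^*\in\Theta_0$ whose edge coefficients are all positive. After dividing each variable by the standard deviation of its noise, we may also assume that $D_s^*=I$ for all $s$. Since $\Theta_0\subset\Theta_1$, there are parameters $\theta_1\in\Theta_1$, faithful to the full time DAG of $\Gamma_1$, arbitrarily close to $\theta^*$.

\medskip\noindent\emph{Step 2: matching the observed law.} Consider consecutive observed times $t$ and $t+k$. Given $\xi(t)=z$, write
\[
\xi(t+k)\sim\mathcal{N}(Kz,\Omega)\ \text{ under }\theta_1,\qquad
\xi(t+k-2)\sim\mathcal{N}(K_*z,\Omega_*)\ \text{ under }\theta^*.
\]
Here $K,K_*\in\mathcal{L}_1$, and $K_*$ is invertible. (If $k=2$, then $K_*=I$ and $\Omega_*=0$.) Put
\[
C:=KK_*^{-1},\qquad \Sigma:=\Omega-C\Omega_*C^\top .
\]
As $\theta_1\to\theta^*$, this pair tends to the pair $(C^*,\Sigma^*)$ of Lemma~\ref{lem.erase} for $F^*:=F^*_{t+k-1}$ and $H^*:=F^*_{t+k}$. Let $(F,H,D)$ be the solution given by the lemma.

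Define $\theta_0\in\Theta_0$ from $\theta^*$ by replacing $(F_{t+k-1},F_{t+k},D_{t+k})$ with $(F,H,D)$ for every such $t$, and by taking $D_1$ from $\theta_1$. Under $\theta_0$,
\[
\xi(t+k)=HF\,\xi(t+k-2)+HN(t+k-1)+D^{1/2}N(t+k).
\]
Given $\xi(t)=z$, this has law $\mathcal{N}(CK_*z,\,C\Omega_*C^\top+\Sigma)=\mathcal{N}(Kz,\Omega)$. The observed Markov chains under $\theta_0$ and $\theta_1$ thus have the same initial law and the same transitions. Moreover, $\theta_0\to\theta^*$ as $\theta_1\to\theta^*$. By openness, we can fix $\theta_1$ so that $\theta_0$ is faithful to the full time DAG of $\Gamma_0$.

\medskip\noindent\emph{Step 3: time-invariant equations.} For $1\le s\le T$, let
\[
\psi_s(z):=z+(2T-1)\lfloor z\rfloor+2s,\qquad I_s:=\psi_s(\mathbb{R}).
\]
The map $\psi_s$ translates $[m,m+1)$ onto $[2(Tm+s),\,2(Tm+s)+1)$ for each integer $m$. Hence $|\psi_s(z)-\psi_s(z')|\ge|z-z'|$, and distinct sets $I_s$ are at distance at least $1$.

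In each of the two models, put $X_i(s):=\psi_s(\xi_i(s))$. If all coordinates of $x=(x_j)_{X_j\in\PA_i}$ lie in $I_{s-1}$ for some $2\le s\le T$, define
\[
f_i(x,n):=\psi_s\Bigl(\sum_{X_j\in\PA_i}(F_s)_{ij}\,\psi_{s-1}^{-1}(x_j)+(D_s)_{ii}^{1/2}\,n\Bigr),
\]
and put $f_i(x,n):=0$ otherwise. Since $x$ determines $s$, this is a single measurable function, and \eqref{eq.model} holds at all times. The maps $\psi_s$ are injective with measurable inverses, and they are the same in both models. They therefore preserve all conditional independences and dependences, as well as the equality of the observed laws. In particular, Assumption~\ref{asm.structure} holds.

\medskip\noindent\emph{Step 4: regularity.} Take an edge $X_j(s-1)\to X_i(s)$ in either model. Given $\xi_j(s-1)=z$, the variable $\xi_i(s)$ has law $\mathcal{N}(\beta z,\sigma^2)$, where $\sigma>0$, and $\beta\neq0$ by faithfulness.

This law is Lipschitz in $z$ for total variation, with constant $|\beta|/(\sigma\sqrt{2\pi})$, and $\psi_{s-1}^{-1}$ is $1$-Lipschitz. So the conditional law of $X_i(s)$ is Lipschitz on $I_{s-1}$. Since distinct sets $I_s$ are at distance at least $1$, these laws combine over all times into one Lipschitz map. It extends to $\mathbb{R}$ by continuity and by linear interpolation across the gaps. This gives Assumption~\ref{asm.regular}(a).

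Finally, suppose that $\E[g(X_i(s))\mid X_j(s-1)]=0$. As $\beta\ne0$, the two-sided Laplace transform of $v\mapsto g(\psi_s(v))\,e^{-v^2/(2\sigma^2)}$ converges absolutely and vanishes at almost every real point, hence at every real point. Uniqueness of the Laplace transform gives $g(X_i(s))=0$ almost surely, which is Assumption~\ref{asm.regular}(b).
\end{proof}

\end{document}
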